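# THE COST OF LEARNING AN AFFINE OPERATOR FROM THREE UNPAIRED GAUSSIAN BACKGROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Three Gaussian input backgrounds can identify a noisy affine operator from unpaired samples. We determine how accurately they can do so. We consider a well-conditioned operator in dimension $d$, unknown Gaussian noise of bounded covariance, and known input laws of bounded covariance, with $n$ rows per matrix. The existing recovery condition asks for a positive definite covariance difference. With any fixed margin in that condition, the best squared Frobenius risk has order $\min\{d,d^3/n\}$. We construct three backgrounds that violate the condition and attain risk $O(d^2\log d/n)$, using an explicit estimator built from unbiased adjugates. For fixed $\delta>0$ and $n\ge d^{1+\delta}$, we prove a matching lower bound for every three-background design, including designs with noncommuting covariances and arbitrarily large means. For large $d$ and $n\ge Cd^2$, a fourth background removes the logarithm.

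## 1 INTRODUCTION

Mixing two directions of nearly equal variance barely changes a Gaussian law. Among $d$ variances in a bounded interval, many neighbors lie within $O(1/d)$ of each other, so many such mixtures are hard to detect. Points in a disc have more room: they can be kept $1/\sqrt d$ apart. Variances are real, but the generalized eigenvalues of two covariance *differences* can be complex. This freedom changes how much three demonstrations reveal.

We work in the affine-Gaussian model of Anonymous (2026),

$$Y=AX+b+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,Q),\quad \varepsilon\perp X. \tag{1}$$

A background $\mathcal N(\mu_i,\Sigma_i)$ has response mean $m_i=A\mu_i+b$ and response covariance $C_i=A\Sigma_iA^\top+Q$. Input and response rows are unpaired. Eliminating the unknown $Q$ from three backgrounds leaves

$$C_1-C_0=ADA^\top,\quad C_2-C_0=AFA^\top,\qquad D=\Sigma_1-\Sigma_0,\quad F=\Sigma_2-\Sigma_0. \tag{2}$$

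Theorem 4.3 of that paper recovers $A$ when $D\succ0$, the generalized spectrum is simple, and certain mean projections are nonzero. Its stability bound is local, and none of its sampled experiments falls inside the required radius. We ask how much could be gained from a better estimator, and how much from better backgrounds.

We first limit both gains. Throughout, covariances are bounded and $A$ is well conditioned. If $D$ has a fixed positive margin, every estimator needs order $d^2$ rows to reach a small relative Frobenius error. For an arbitrary three-background design, the risk is at least of order $d^2\log d/n$ once $n\ge d^{1+\delta}$. The second bound cannot rely on rotating eigenvectors, because $(D,F)$ may be singular or have no well-conditioned eigenbasis. It follows from a count of approximate symmetries that holds for every pair of bounded matrices.

We then attain this bound. Our backgrounds have generalized eigenvalues on a planar lattice, and order $d\log d$ rows suffice for a small relative error. At that sample size the spectral norm of the sampling error greatly exceeds the eigenvalue gaps. We therefore recover eigenvectors from unbiased estimates of adjugate matrices, whose variance we bound to all orders.

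Finally, we show that the logarithm is specific to three backgrounds, and we transfer the three-background bounds to the prediction of a randomly shifted query.

## 2 Task and Related Work

**Observation and risk.** Let $d\ge5$ and $n\ge2$. A *design* $\mathcal P$ consists of $K$ laws $\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$ with $0\preceq\Sigma_i\preceq3I$ and unrestricted means. The learner knows the design. It receives $n$ input rows and $n$ response rows per background, all independent. Let $\mathcal A$ be the set of real matrices with singular values in $[1/2,2]$, and define

$$\mathcal R(\mathcal P,n)=\inf_{\widehat A}\ \sup_{A\in\mathcal A,\ b\in\mathbb R^d,\ 0\preceq Q\preceq2I}\mathbb E\|\widehat A-A\|_F^2,\qquad \mathcal R_K(d,n)=\inf_{|\mathcal P|=K}\mathcal R(\mathcal P,n). \tag{3}$$

A constant estimator has risk $O(d)$. Our lower bounds also apply when the input laws must be estimated. The letters $c,C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean or spectral norm, and $\top$ is transposition without conjugation.

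Two backgrounds never identify $A$ throughout this class. The linear equations $XD+DX^\top=0$ and $X(\mu_1-\mu_0)=0$ have at least $d(d-3)/2$ independent solutions. For small $t$, the operator $e^{tX}$ then reproduces the responses of $(I,0,I)$ after $b$ and $Q$ are adjusted.

Table 1: Best risk within each class of designs.

| Designs | Risk | Range |
|---|---|---|
| Three, with $D\succeq rI$, $0<r\le1$ | $\Theta_r(\min\{d,d^3/n\})$ | All $n$ |
| Three | $\Theta_\delta(d^2\log d/n)$ | $n\ge d^{1+\delta}$; upper bound for all $n$ |
| Four | $O(d^2/n)$ | $d\ge d_0$, $n\ge Cd^2$ |

**Relation to prior work.** The closest statistical results are those of Bi et al. (2026), who study $K$ covariances $A\Lambda_iA^\top$ with diagonal $\Lambda_i$ and no additive noise. They show that the error per source is governed by an inverse-square energy of the variance profiles. For well-spread profiles this energy has order $d^2$, $d\log d$ and $d$ at $K=2$, $K=3$ and $K\ge4$. At $K=3$, their quadratic-pencil guarantee requires $n\gtrsim d^2$. They also give an oracle procedure for smaller samples, whose computational efficiency is left open.

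In (2), the unknown noise leaves only two matrices congruent to known ones. Proposition 3.3 adapts their two-environment obstruction to this setting. Our construction escapes that obstruction and obtains their three-environment order from two matrices. Since it leaves the diagonal class, its optimality requires a lower bound beyond that class, which Theorem 3.1 supplies.

Nonreal eigenvalues of symmetric pencils are classical (Lancaster & Rodman, 2005), and De Tomasi & Khaymovich (2022) observed that a planar spectrum stabilizes eigenvectors under random perturbation. Our variance calculation uses the decomposition of Hoeffding (1948) and the rank-one multilinearity of determinants, also exploited by Marcus et al. (2015). Unbiased rescaling of a sample determinant is known (see Pronzato et al., 2017), and our coefficient count resembles that of Bordenave et al. (2022). Regularizing a matrix before comparing eigenvalues with singular values follows Śniady (2002) and Banks et al. (2021). The four-background design uses Harrow's (2008) passage from Cayley expanders to matrix expanders.

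## 3 What Can Three Backgrounds Estimate?

### 3.1 Arbitrary designs

**Theorem 3.1 (Universal lower bound).** *For every three-background design and every $n\ge d$,*

$$\mathcal R(\mathcal P,n)\ge c\,\frac{d^2}{n}\left(1+\frac{\log^2\min\{n/d,\,d\}}{\log d}\right). \tag{4}$$

Replacing $A=I$ by $I+X$ changes the two response differences, to first order, by

$$L(X)=(XD^\top+DX^\top,\ XF^\top+FX^\top). \tag{5}$$

A small singular value of $L$, for the Frobenius norms, is an approximate symmetry of the design. The theorem rests on the fact that these cannot be avoided.

**Proposition 3.2 (Approximate symmetries).** *Let $D,F\in\mathbb C^{d\times d}$ have norm at most one. Let $\sigma_i$ be the singular values of $L$ restricted to a subspace of codimension at most $3d$. For $d^{-1/2}\le\eta\le1$,*

$$\sum_i\frac1{\sigma_i^2+\eta^2}\ge c\,d^2\left(1+\frac{\log^2(1/\eta)}{\log d}\right). \tag{6}$$

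*Proof sketch.* The generalized eigenvalues lie on the Riemann sphere, so at least $ct^2d^2-d$ pairs are within distance $t$. A triangular form of $L$ converts these pairs into a bound on products of singular values. A few extremely small singular values could account for such a bound, and we exclude this by a small perturbation. Averaging over scales gives (6). The van Trees inequality then gives (4). Appendices A.1 and A.2 contain the proofs.

### 3.2 Definite designs

**Proposition 3.3 (Cost of a definite difference).** *If a three-background design has $D\succeq rI$ with $0<r\le1$, then for every $n$,*

$$\mathcal R(\mathcal P,n)\ge c\,r^3\min\{d,\ d^3/n\}. \tag{7}$$

*Proof sketch.* Whitening by $D$ puts the spectrum on a line. There are then order $d$ orthogonal planes in which rotations fix the means and are almost invisible. Appendix A.3 applies Assouad's lemma to them.

## 4 Constructive Recovery from a Complex Spectrum

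**A family of designs.** Let $U$ be unitary and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ have distinct entries in the closed unit disc. Suppose that $UU^\top$, $U\Lambda U^\top$ and $U\mathbf 1$ are real, where $\mathbf 1$ is the all-ones vector. Set

$$\Sigma_0=2I,\quad \Sigma_1=2I+UU^\top,\quad \Sigma_2=2I+U\Lambda U^\top,\qquad \mu_0=\mu_2=0,\quad\mu_1=U\mathbf 1. \tag{8}$$

All three covariances lie between $I$ and $3I$. Define

$$p_j=\prod_{l\ne j}(\lambda_l-\lambda_j),\qquad \mathcal E=d+\max_j\sum_{l\ne j}|\lambda_l-\lambda_j|^{-2}.$$

With $V=AU$, the response differences are $C_1-C_0=VV^\top$, $C_2-C_0=V\Lambda V^\top$ and $m_1-m_0=V\mathbf 1$. Since $\operatorname{adj}(\Lambda-\lambda_jI)=p_je_je_j^\top$,

$$V^{-\top}e_j=\frac{\operatorname{adj}\big((\lambda_j-1)C_0-\lambda_jC_1+C_2\big)\,(m_1-m_0)}{p_j\det(C_1-C_0)}. \tag{9}$$

**Unbiased minors.** Let $\widehat m_i$ and $S_i$ be the sample mean and centered scatter matrix of response $i$, and put $n'=n-1\ge d$. For a linear combination $f$ of $q\times q$ minors, expand $f(x_0S_0+x_1S_1+x_2S_2)=\sum_{|\nu|=q}a_\nu x^\nu$ and define

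$$\widehat f(x)=\sum_{|\nu|=q}\frac{a_\nu x^\nu}{(n')_\nu},\qquad (n')_\nu=\prod_{i=0}^2\frac{n'!}{(n'-\nu_i)!}. \tag{10}$$

This is unbiased for $f(\sum_ix_iC_i)$ at every $x\in\mathbb C^3$. Substituting into (9) gives

$$\widehat w_j=\frac{\widehat{\operatorname{adj}}(\lambda_j-1,-\lambda_j,1)\,(\widehat m_1-\widehat m_0)}{p_j\,\widehat{\det}(-1,1,0)}. \tag{11}$$

Obtain $\widehat B$ by clipping the singular values of $\operatorname{Re}([\widehat w_1\cdots\widehat w_d]U^\top)$ to $[1/2,2]$, and return $\widehat A=\widehat B^{-\top}$. Return $I$ if $n'<d$ or the denominator vanishes. The coefficients $a_\nu$ can be found by interpolation, so the estimator uses polynomially many arithmetic operations and one singular value decomposition.

**Theorem 4.1 (Constructive recovery).** *For the design (8), every $n$, and every parameter in (3),*

$$\mathbb E\|\widehat A-A\|_F^2\le C\min\{d,\ d\mathcal E/n\}. \tag{12}$$

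*Proof sketch.* The error of (10) splits into orthogonal terms of increasing order. After normalization, order $k$ contributes at most $(k+1)^2(C\mathcal E/n)^k$ to the variance of an adjugate. The series is $O(\mathcal E/n)$ as soon as $n$ exceeds a constant multiple of $\mathcal E$. See Appendix A.4.

**Example 4.2 (A line and a lattice).** The choice $U=I$, $\lambda_j=j/d$ satisfies the recovery condition of Anonymous (2026) with $D=I$. It has $\mathcal E\le Cd^2$ and therefore matches (7).

For the lattice design, let $s=\lceil\sqrt d\rceil$ and choose $\lfloor d/2\rfloor$ distinct points $z=(u+\mathrm iv)/(2s)$ with $u,v\in\{1,\dots,s\}$. Each point contributes the blocks

$$U_z=\frac1{\sqrt2}\begin{pmatrix}1&1\\ \mathrm i&-\mathrm i\end{pmatrix},\quad \Lambda_z=\begin{pmatrix}z&0\\0&\bar z\end{pmatrix},\quad\text{so that}\quad D_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad F_z=\frac1{2s}\begin{pmatrix}u&-v\\-v&-u\end{pmatrix}.$$

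The corresponding block of $\mu_1$ is $(\sqrt2,0)$. If $d$ is odd, append the scalar blocks $U=1$, $\Lambda=0$. The eigenvalues are distinct points of a square lattice of spacing $1/(2s)$. The $h$th square ring around a lattice point has $8h$ points, so

$$\mathcal E\le d+4s^2\sum_{h=1}^{2s}\frac{8h}{h^2}\le Cd\log d.$$

Combining this example with Theorems 3.1 and 4.1 gives the main result.

**Corollary 4.3 (Optimal three-background risk).** *For $0<\delta\le1$ and $n\ge d^{1+\delta}$,*

$$c\,\delta^2\,\frac{d^2\log d}{n}\le\mathcal R_3(d,n)\le C\,\frac{d^2\log d}{n}. \tag{13}$$

*The upper bound holds for every $n$.*

## 5 Additional Backgrounds and Query Prediction

**Proposition 5.1 (A fourth background).** *There are absolute constants $d_0,C$ such that $\mathcal R_4(d,n)\le Cd^2/n$ whenever $d\ge d_0$ and $n\ge Cd^2$.*

*Proof sketch.* One covariance difference determines $A$ up to an orthogonal matrix. Two more can encode an expander, whose only approximate commuting matrices are close to scalars. A mean fixes the remaining sign (Appendix A.5).

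For prediction, fix $I\preceq\Sigma_q\preceq3I$, draw an independent $\xi\sim\mathcal N(0,I)$, and reveal the query law $\mathcal N(\mu_0+\xi,\Sigma_q)$. Let $\mathcal R^q(\mathcal P,n)$ be the minimax expected squared 2-Wasserstein error for its response, over the parameters in (3).

**Proposition 5.2 (Query risk).** *For every three-background design and $n\ge d$,*

$$\mathcal R(\mathcal P,n)\le\mathcal R^q(\mathcal P,n)\le C\,\mathcal R(\mathcal P,n).$$

*Proof.* A predicted law with mean $\widehat m(\xi)$ has loss at least $\|\widehat m(\xi)-m_0-A\xi\|^2$. By Bessel's inequality, the average over $\xi$ is at least $\|\widehat A-A\|_F^2$ for the estimator $\widehat A=\mathbb E_\xi[\widehat m(\xi)\xi^\top]$.

Conversely, project any estimator $\widehat A$ onto $\mathcal A$, which at most doubles its error. Predict the Gaussian with mean $\widehat m_0+\widehat A\xi$ whose covariance $\widehat C_q$ is the PSD projection of $S_0/n'+\widehat A(\Sigma_q-\Sigma_0)\widehat A^\top$. The true response covariance satisfies $C_q\succeq I/4$, so $\|\widehat C_q^{1/2}-C_q^{1/2}\|_F\le2\|\widehat C_q-C_q\|_F$. Coupling through one standard Gaussian bounds the risk by $C(\mathbb E\|\widehat A-A\|_F^2+d^2/n)$. Theorem 3.1 absorbs the last term. □

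## 6 Discussion and Limitations

For $n\ge d^2$, requiring a fixed positive margin in $D$ costs a factor of order $d/\log d$ in risk. No estimator recovers this factor, while a change of backgrounds does. The remaining logarithm is forced on every three-background design.

The bounds do not match throughout $d\le n\le d^{1+o(1)}$. In particular, we prove that order $d\log d$ rows suffice for small relative error, but not that every design needs that many. Proposition 3.3 weakens as $r\to0$. All results assume bounded covariances and a well-conditioned operator. The upper bounds use known input laws and a mean of norm $\sqrt d$ with bounded coordinates. We do not analyze (11) in finite precision.

## A Complete Proofs and Technical Details

### A.1 Approximate symmetries

We use two published results.

* (Banks et al., 2021, Theorem 1.1.) For $M\in\mathbb C^{d\times d}$ and $0<\gamma<1$, some matrix within $\gamma\|M\|$ of $M$ is diagonalizable with eigenvector condition number at most $4d^{3/2}(1+1/\gamma)$.
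* (Weyl, 1949.) For a square matrix and every $k$, the product of the $k$ largest eigenvalue moduli is at most the product of the $k$ largest singular values.

Applied to the inverse of an invertible matrix with singular values $s_i$ and eigenvalues $\zeta_i$, the second result gives

$$\sum_i\log^+(t/s_i)\ge\sum_i\log^+(t/|\zeta_i|),\qquad t>0. \tag{14}$$

*Proof of Proposition 3.2.*

**Regularization.** Obtain $D'$ by raising the singular values of $D$ to at least $1/d$. Then $\|D'\|\le1$, $\|D'-D\|\le1/d$, and $M=D'^{-1}F$ has norm at most $d$. Taking $\gamma=1/(2d^2)$ gives a matrix within $1/(2d)$ of $M$ with an eigenvector matrix $W$ satisfying $\|W\|=1$ and $\|W^{-1}\|\le d^C$.

Put $h=1/(2d\|W^{-1}\|)$. Shift the eigenvalues in turn, each by one of $0,h/d,\dots,(d-1)h/d$, to make them $h/(2d)$-separated. This is possible because each earlier eigenvalue excludes at most one shift. The resulting $M'=W\Lambda W^{-1}$ is within $1/d$ of $M$. With $F'=D'M'$ and $V=D'W$,

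$$\|F'-F\|\le1/d,\qquad D'W=V,\qquad F'W=V\Lambda.$$

The quantities $\|V^{\pm1}\|$, $\|W^{\pm1}\|$, $|\lambda_j|$ and $|\lambda_j-\lambda_k|^{-1}$ are all at most $d^C$. The map $L'$ defined by (5) from $(D',F')$ satisfies $\|L'-L\|\le3/d$.

**A square extension.** Define

$$\widetilde L(X,z)=L'(X)+(0,\ V\operatorname{diag}(z)V^\top),\qquad z\in\mathbb C^d.$$

This maps a space of dimension $d^2+d$ to the pairs of complex symmetric matrices, a space of the same dimension. Substituting $X=VYW^\top$ gives

$$\widetilde L(X,z)=\Big(V(Y+Y^\top)V^\top,\ V\big(Y\Lambda+\Lambda Y^\top+\operatorname{diag}(z)\big)V^\top\Big).$$

The inner map splits into $2\times2$ systems. Those for $(Y_{jk},Y_{kj})$ have determinant $\pm(\lambda_j-\lambda_k)$, and those for $(Y_{jj},z_j)$ have determinant 2. Hence every singular value $s_i$ of $\widetilde L$ satisfies

$$s_i\ge d^{-C}. \tag{15}$$

**Triangular form.** Take QR factorizations $V=O_1R_1$ and $W=O_2R_2$. The matrices

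$$\alpha=O_1^*D'O_2=R_1R_2^{-1},\qquad \beta=O_1^*F'O_2=R_1\Lambda R_2^{-1}$$

are upper triangular, with norms at most 2. Write $X=O_1ZO_2^\top$, and write each output as $O_1(\cdot)O_1^\top$. These changes of coordinates are unitary, and $\widetilde L$ becomes

$$(Z,z)\mapsto\big(Z\alpha^\top+\alpha Z^\top,\ Z\beta^\top+\beta Z^\top+R_1\operatorname{diag}(z)R_1^\top\big).$$

Group the input and output coordinates by unordered index pairs, placing $z_l$ in group $\{l,l\}$. The input $Z_{jl}$ affects only outputs $\{j,k\}$ with $k\le l$. The input $z_l$ affects only outputs $\{j,k\}$ with $j,k\le l$. Ordering groups by their index sum therefore makes $\widetilde L$ block triangular with $2\times2$ diagonal blocks. In orthonormal coordinates, the block for $j\ne k$ is

$$B_{jk}=\sqrt2\,[\,g_k\ \ g_j\,],\qquad g_j=(\alpha_{jj},\beta_{jj})^\top,\quad 0<\|g_j\|\le3.$$

Its smaller singular value is at most $5\min_\theta\big\|g_k/\|g_k\|-e^{\mathrm i\theta}g_j/\|g_j\|\big\|$, as the test vector $(1/\|g_k\|,-e^{\mathrm i\theta}/\|g_j\|)$ shows.

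The minimum is a metric on $\mathbb{CP}^1$ equivalent to that of the two-dimensional sphere. For $0<t\le1$, partition $\mathbb{CP}^1$ into at most $C/t^2$ cells of diameter at most $t/(5e)$. By Cauchy–Schwarz, at least $ct^2d^2-d$ pairs $j<k$ share a cell. Each of their blocks has a singular value at most $t/e$.

Unitary changes within the input and output groups reduce every diagonal block to the diagonal matrix of its singular values. The whole matrix is then triangular and has those numbers as eigenvalues. Thus (14) gives

$$\sum_i\log^+(t/s_i)\ge ct^2d^2-d,\qquad0<t\le1. \tag{16}$$

**Averaging over scales.** Let $N(s)=\#\{i:s_i\le s\}$ and $J=\int_\eta^1N(s)s^{-3}\,ds$. The left side of (16) equals $\int_0^tN(s)\,ds/s$. For $\eta\le u\le t\le1$, (15) therefore implies

$$ct^2d^2\le d+CN(u)\log d+\int_u^tN(s)\frac{ds}s.$$

Integrate against $t^{-3}dt$ over $[u,1]$ to obtain

$$cd^2\log(1/u)\le\frac{d+CN(u)\log d}{2u^2}+\frac J2.$$

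Now integrate against $du/u$ over $[\eta,1]$. Since $\log(1/\eta)\le\log d$ and $d/\eta^2\le d^2$,

$$J\ge c\,d^2\,\frac{\log^2(1/\eta)}{\log d}-Cd^2. \tag{17}$$

**Return to $L$.** The given subspace has codimension at most $4d$ in the domain of $\widetilde L$, and on it the two maps differ by at most $3/d\le3\eta$. By the min–max principle, $\#\{i:\sigma_i\le4s\}\ge N(s)-4d$ for $s\ge\eta$. Hence

$$\sum_i\frac1{\sigma_i^2+\eta^2}\ge c\int_\eta^1\#\{i:\sigma_i\le4s\}\frac{ds}{s^3}\ge c\,(J-2d^2).$$

The same sum is at least $(d^2-3d)/9\ge cd^2$, because $\|L\|^2\le8$. Adding a sufficiently large multiple of this inequality absorbs the negative terms and, with (17), proves (6). □

### A.2 From approximate symmetries to risk

*Proof of Theorem 3.1.* Let $\Pi$ project onto the orthogonal complement of $\mu_0,\mu_1,\mu_2$. The space $\mathcal X=\{X\in\mathbb R^{d\times d}:X=X\Pi\}$ has codimension at most $3d$. For $X\in\mathcal X$ with $\|X\|\le1/10$, take

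$$A=I+X,\qquad b=0,\qquad Q=I+\Sigma_0-A\Sigma_0A^\top. \tag{18}$$

Then $\|Q-I\|\le0.63$, so these parameters are admissible and every response covariance is at least $I/3$. The input laws, the response means and $C_0$ do not depend on $X$, while $C_1=C_0+ADA^\top$ and $C_2=C_0+AFA^\top$.

A Gaussian row with fixed mean and covariance derivative $\dot C_i$ has Fisher information $\frac12\|C_i^{-1/2}\dot C_iC_i^{-1/2}\|_F^2$. In direction $Y\in\mathcal X$ we have $\dot C_1=YDA^\top+ADY^\top$, and likewise for $C_2$. The total information thus satisfies

$$\mathcal I_X[Y,Y]\le Cn\big(\|L(Y)\|_F^2+\|X\|^2\|Y\|_F^2\big). \tag{19}$$

Set $\eta=\min\{n/d,d\}^{-1/4}$ and $\rho=\eta/10$. Let $\varphi$ be the density on $\mathcal X$ of $\rho G\Pi/(10\sqrt d)$, where $G$ has independent standard Gaussian entries. Let $\chi:[0,\infty)\to[0,1]$ be 2-Lipschitz, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Use the prior

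$$\pi(X)\propto\varphi(X)\,\chi(\|X\|/\rho)^2.$$

Since $\mathbb E\|G\|\le2\sqrt d$, Markov's inequality shows that the normalizing integral is at least $3/5$. The spectral norm is 1-Lipschitz for the Frobenius norm, so the prior information obeys

$$\mathcal I_\pi[Y,Y]=4\int(\partial_Y\sqrt\pi)^2\le C\frac d{\rho^2}\|Y\|_F^2\le Cn\eta^2\|Y\|_F^2.$$

The last step uses $\eta^4\ge d/n$.

The model is smooth, and $\sqrt\pi$ is Lipschitz with compact support. The multivariate van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error below by $\operatorname{tr}(\mathbb E_\pi\mathcal I_X+\mathcal I_\pi)^{-1}$. By (19), this is at least

$$\frac cn\sum_i\frac1{\sigma_i^2+\eta^2},$$

where $\sigma_i$ are the singular values on $\mathcal X$ of the map (5) for $(D/3,F/3)$. Complexification preserves singular values, so Proposition 3.2 gives (4). □

### A.3 Definite differences

*Proof of Proposition 3.3.* The spectrum of $B=D^{-1/2}FD^{-1/2}$ lies in $[-3/r,3/r]$. Form $\lfloor d/5\rfloor$ disjoint groups of five consecutive eigenvalues. At least half of the groups have width at most $C/(rd)$. For each of these $m\ge cd$ groups, choose a plane in the span of its five orthonormal eigenvectors that is orthogonal to all three vectors $D^{-1/2}\mu_i$.

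For $\omega\in\{0,1\}^m$, let $O_\omega$ rotate plane $h$ by $\omega_h\theta$ and fix the orthogonal complement of the planes. Here

$$\theta^2=c_0\min\{r,\ r^2d^2/n\}$$

with $c_0$ a small absolute constant. The matrix $A_\omega=D^{1/2}O_\omega D^{-1/2}$ fixes the means and satisfies $\|A_\omega-I\|\le\theta\sqrt{3/r}\le1/10$. It therefore belongs to the submodel (18). Since $A_\omega DA_\omega^\top=D$, only

$$C_2=C_0+D^{1/2}O_\omega BO_\omega^\top D^{1/2}$$

depends on $\omega$.

On each chosen group, $B$ is within $C/(rd)$ of a scalar. Changing one bit thus changes $C_2$ by at most $C\theta/(rd)$ in Frobenius norm. The Kullback–Leibler divergence between the two experiments is at most $Cn\theta^2/(rd)^2\le1/2$, so their total variation distance is at most $1/2$.

The squared error for $O_\omega$ is at least the sum of the squared errors of its $m$ planar blocks, and the two values of each block are at distance at least $\theta$. Assouad's lemma gives risk at least $cm\theta^2$ for $O_\omega$. Finally,

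$$\|\widehat A-A_\omega\|_F^2\ge\frac r3\,\|D^{-1/2}\widehat AD^{1/2}-O_\omega\|_F^2,$$

so $\mathcal R\ge crd\theta^2$, which implies (7). □

### A.4 Unbiased adjugates

**Lemma A.1 (Variance of unbiased minors).** *Let $S_i=\sum_{l=1}^{n'}y_{il}y_{il}^\top$ for $i=0,1,2$, with $n'\ge2d$. Suppose $y_{il}=B_ig_{il}$, where the $g_{il}$ are independent real standard Gaussian vectors and $B_i\in\mathbb C^{d\times d}$ has $\|B_i\|^2\le\kappa$. Fix $x\in\mathbb C^3$ and put $T=\sum_ix_iB_iB_i^\top$. For a linear combination $f$ of $q\times q$ minors, let $v_k$ be the sum of the squared moduli of the degree-$k$ coefficients of $Z\mapsto f(T+Z)$ on $\mathbb C^{d\times d}$. Then $\mathbb E\widehat f(x)=f(T)$ and*

$$\mathbb E|\widehat f(x)-f(T)|^2\le\sum_{k\ge1}\tau^kv_k,\qquad\tau=4\kappa^2\|x\|^2/n'. \tag{20}$$

*Proof.* The $q$th derivative $f^{(q)}$ is a constant symmetric $q$-linear form. Minors are affine along rank-one directions, so this form vanishes when a rank-one argument is repeated. The number $\nu!\,a_\nu$ is its value with $S_i$ inserted $\nu_i$ times. Hence $\nu!\,a_\nu/(n')_\nu$ is the average of $f^{(q)}$ evaluated at the matrices $y_{il}y_{il}^\top$, over all choices of $\nu_i$ distinct rows from each group $i$.

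Write $y_{il}y_{il}^\top=B_iB_i^\top+\Xi_{il}$ and expand. Collect terms by the number of centered arguments from each group, and sum over the deterministic arguments with the multinomial theorem. This gives

$$\widehat f(x)=\sum_{|\nu|\le q}\frac{x^\nu}{\nu!}H_\nu,$$

where $H_\nu$ averages $f^{(|\nu|)}(T)[\Xi,\dots,\Xi]$ over the $(n')_\nu/\nu!$ choices of a $\nu_i$-element set of rows from each group. The term $\nu=0$ is $f(T)$. The other summands are centered. Summands using different sets of rows are orthogonal, because some independent centered matrix enters exactly one of them linearly.

For a complex matrix $M$, the variance formula for Gaussian quadratic forms gives

$$\mathbb E\Big|\sum_{a,b}M_{ab}(\Xi_{il})_{ab}\Big|^2\le2\|B_i^\top MB_i\|_F^2\le2\kappa^2\|M\|_F^2.$$

Apply this to one argument at a time. A summand of order $k$ then has second moment at most $(2\kappa^2)^k$ times the squared Frobenius norm of the tensor $f^{(k)}(T)$. That squared norm is $k!\,v_k$, since all monomials are squarefree. Using $(n')_\nu\ge(n'/2)^{|\nu|}$,

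$$\mathbb E|\widehat f(x)-f(T)|^2\le\sum_{k\ge1}\sum_{|\nu|=k}\frac{|x^\nu|^2}{\nu!\,(n')_\nu}(2\kappa^2)^kk!\,v_k\le\sum_{k\ge1}\tau^kv_k.\qquad\square$$

*Proof of Theorem 4.1.* The loss never exceeds $16d$. We may therefore assume $n\ge C_*\mathcal E$ for a large absolute constant $C_*$.

**Change of coordinates.** Each Gaussian scatter matrix is a sum of $n'$ independent centered outer products and is independent of the sample means. For the analysis, replace $S_i$ by $V^{-1}S_iV^{-\top}$, where $V=AU$. Lemma A.1 applies with $B_i=V^{-1}C_i^{1/2}$ and $\kappa=56$. The weights in (11) have $\|x\|^2\le6$, so $\tau\le C/n$ and $\tau\mathcal E\le1/2$. They give $T=\Lambda-\lambda_jI$ for the adjugate and $T=I$ for the determinant.

Let $M_j$ and $\vartheta$ be the adjugate and determinant estimates in these coordinates. The identities

$$\operatorname{adj}(VZV^\top)=\det(V)^2\,V^{-\top}\operatorname{adj}(Z)V^{-1},\qquad\det(VZV^\top)=\det(V)^2\det Z$$

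apply to each coefficient in (10). Consequently,

$$\widehat w_j=V^{-\top}\frac{M_j(\mathbf 1+\zeta)}{p_j\vartheta},\qquad\zeta=V^{-1}(\widehat m_1-\widehat m_0)-\mathbf 1. \tag{21}$$

The vector $\zeta$ is centered, is independent of $M_j$, and satisfies $\mathbb E\zeta\zeta^*\preceq(C/n)I$.

**Counting coefficients.** Fix $j$ and let $T=\Lambda-\lambda_jI$. Consider a degree-$k$ monomial of $\operatorname{adj}(T+Z)_{ab}$ with row set $R$ and column set $R'$, so that $b\notin R$ and $a\notin R'$. Up to sign, its coefficient is the minor of $T$ with rows $R\cup\{b\}$ and columns $R'\cup\{a\}$ deleted. This vanishes unless the two deleted sets equal one set $J$ containing $j$. In that case its modulus is

$$|p_j|\prod_{l\in J\setminus\{j\}}|\lambda_l-\lambda_j|^{-1}.$$

For each such $J$ of size $k+1$ and each $a,b\in J$, there are $k!$ monomials. Summing $v_k$ over all entries of the adjugate therefore gives

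$$|p_j|^2(k+1)^2\,k!\sum_{\substack{J\ni j\\|J|=k+1}}\ \prod_{l\in J\setminus\{j\}}|\lambda_l-\lambda_j|^{-2}\le|p_j|^2(k+1)^2\mathcal E^k. \tag{22}$$

For fixed $a$, a monomial determines $J=R'\cup\{a\}$ and then $b$. Entries in the same row thus share no monomial, and (22) also bounds the sum of $v_k$ over the coordinates of $\operatorname{adj}(T+Z)\mathbf 1$. Lemma A.1 yields

$$\mathbb E\|M_j/p_j-e_je_j^\top\|_F^2+\mathbb E\|M_j\mathbf 1/p_j-e_j\|^2\le2\sum_{k\ge1}(k+1)^2(\tau\mathcal E)^k\le C\mathcal E/n.$$

By independence, $\mathbb E\|M_j\zeta/p_j\|^2\le(C/n)\,\mathbb E\|M_j/p_j\|_F^2\le C/n$. For the determinant at $T=I$ we have $v_k=k!\binom dk\le d^k$, so $\mathbb E|\vartheta-1|^2\le Cd/n$.

**Assembling the estimate.** By (21),

$$[\widehat w_1\cdots\widehat w_d]=V^{-\top}(I+\Delta)/\vartheta,\qquad\mathbb E\|\Delta\|_F^2\le Cd\mathcal E/n,$$

while $A^{-\top}=V^{-\top}U^\top$. Taking real parts cannot increase the error. Clipping gives a nearest point of $\mathcal A$, which contains $A^{-\top}$, and so at most doubles it. Inversion on $\mathcal A$ is 4-Lipschitz. On the event $|\vartheta-1|\le1/2$ we obtain

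$$\|\widehat A-A\|_F^2\le C\big(\|\Delta\|_F^2+d\,|\vartheta-1|^2\big).$$

The complementary event has probability at most $Cd/n$ and contributes at most $Cd^2/n$. Since $\mathcal E\ge d$, this proves (12). □

### A.5 Four backgrounds

*Proof of Proposition 5.1.* Kassabov (2007) proved that the symmetric groups have generating sets of a fixed size $k$ whose Cayley graphs have a uniform spectral gap. Let $G_1,\dots,G_k$ be the orthogonal matrices of these generators in the standard $m$-dimensional representation of $\mathrm{Sym}(m+1)$. Under conjugation, only scalar matrices are invariant. The spectral gap therefore gives

$$\operatorname{dist}_F(X,\mathbb RI)\le C\sum_{i=1}^k\|XG_i-G_iX\|_F,\qquad X\in\mathbb R^{m\times m}. \tag{23}$$

**The design.** Let $d\ge(k+2)^2$ and $m=\lfloor d/(k+2)\rfloor$. Split $\mathbb R^d$ into blocks $0,\dots,k+1$ of size $m$ and a possibly empty block $k+2$ of size $\ell<m$. Set $D_1=I$, and let $D_2$ act as the scalar $i$ on block $i$. Let $D_3$ be symmetric, with zero diagonal blocks and the following nonzero blocks above the diagonal:

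* $I_m$ at position $(0,i)$ for $1\le i\le k+1$;
* $G_i$ at position $(i,i+1)$ for $1\le i\le k$;
* the first $\ell$ columns of $I_m$ at position $(0,k+2)$.

Divide $D_2$ and $D_3$ by an absolute constant so that both have norm at most one. Then

$$\operatorname{dist}_F(X,\mathbb RI)\le C\big(\|[X,D_2]\|_F+\|[X,D_3]\|_F\big),\qquad X\in\mathbb R^{d\times d}. \tag{24}$$

Indeed, the first commutator controls the off-diagonal blocks of $X$. After these are removed, the positions $(0,i)$ of the second commutator control the differences $X_i-X_0$ of diagonal blocks. The positions $(i,i+1)$ then control $[X_0,G_i]$, so (23) makes $X_0$ close to a scalar. Position $(0,k+2)$ makes the last block close to the same scalar.

Use $\Sigma_0=2I$ and $\Sigma_i=2I+D_i$ for $i=1,2,3$, with $\mu_1=\mathbf 1$ and the other means zero.

**The estimator.** Let $\widehat A$ minimize

$$\sum_{i=1}^3\|A'D_iA'^\top-(S_i-S_0)/n'\|_F+\|A'\mathbf 1-(\widehat m_1-\widehat m_0)\|$$

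over $A'\in\mathcal A$, and let $\epsilon$ be the value of this criterion at $A$. By the triangle inequality, $H=A^{-1}\widehat A$ satisfies

$$\sum_i\|HD_iH^\top-D_i\|_F+\|H\mathbf 1-\mathbf 1\|\le C\epsilon.$$

Its orthogonal polar factor $O$ obeys $\|H-O\|_F\le\|HH^\top-I\|_F\le C\epsilon$, and hence $\|[O,D_i]\|_F\le C\epsilon$. By (24), $\|O-tI\|_F\le C\epsilon$ for some real $t$. Comparing Frobenius norms gives $\sqrt d\,\big||t|-1\big|\le C\epsilon$. Thus $H$ is within $C\epsilon$ of $I$ or of $-I$. In the second case,

$$2\sqrt d\le\|H\mathbf 1-\mathbf 1\|+\|(H+I)\mathbf 1\|\le C\epsilon\sqrt d,$$

which forces $\epsilon\ge c_1$ for an absolute constant $c_1>0$. The risk is therefore at most $C\,\mathbb E\epsilon^2+16d\,\mathbb P(\epsilon\ge c_1)$.

Gaussian second moments give $\mathbb E\epsilon^2\le Cd^2/n$. Write $S_i=C_i^{1/2}Z_iZ_i^\top C_i^{1/2}$ with $Z_i$ a standard Gaussian $d\times n'$ matrix. As a function of the $Z_i$ and the standardized sample means, $\epsilon$ has squared gradient norm at most $C\sum_i\|Z_i\|_F^2/n^2+C/n$. The Gaussian Poincaré inequality gives $\operatorname{Var}\epsilon\le Cd/n$. For $n\ge Cd^2$ we have $\mathbb E\epsilon\le c_1/2$, so Chebyshev's inequality gives $\mathbb P(\epsilon\ge c_1)\le Cd/n$. The risk is at most $Cd^2/n$. □
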